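# Riemannian Bilevel Optimization without Compatibility: Stationarity at Every Bracket Depth

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider smooth bilevel problems on Riemannian manifolds whose lower level satisfies a Polyak–Łojasiewicz inequality, and algorithms whose lower-level update never uses the upper objective $f$. Published guarantees for such algorithms make the pseudoinverse hypergradient small. This is only the first of a hierarchy of necessary optimality conditions. The condition of depth $\ell$ asks $f$ to be stationary along all Lie brackets, of length at most $\ell$, of the directions in which the lower-level solution responds.

We show that a single-loop method reaches every depth, assuming only that $f$ has a compact sublevel set on the solution graph. The method adds noise and a mean-curvature correction to hypergradient descent. With noise level $h$, horizon $\tau$ (the sum of the upper-level stepsizes) and polynomially small steps, the expected depth-$\ell$ residual is $O(h+h^{1-\ell}/\tau)$ outside an event of small probability. For every $\ell\ge2$ an example attains both terms, so the worst-case horizon of the method is $\Theta(\varepsilon^{-\ell})$. The method also avoids strict saddles. When the brackets span the tangent spaces, at whatever depth, it approaches second-order stationary points of the optimistic problem. Our iteration bound, $\varepsilon^{-O(\ell)}$, is not claimed to be sharp.

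## 1 Introduction

In a bilevel problem a leader chooses $x$, and a follower responds by minimizing its own loss. Hyperparameter selection, meta-learning and dataset distillation all have this form. We study

$$\min_{x\in\mathcal M_x,\ y\in\mathcal M_y} f(x,y)\quad\text{such that}\quad y\in\mathcal M^\star(x):=\arg\min g(x,\cdot),\tag{1}$$

where $\mathcal M_x,\mathcal M_y$ are Riemannian manifolds and $g(x,\cdot)$ satisfies a Polyak–Łojasiewicz (PL) inequality. The set $\mathcal M^\star(x)$ may then have positive dimension. Problem (1) is the *optimistic* formulation, in which ties are broken in the leader's favor.

Common algorithms make no attempt to break ties. The follower takes warm-started gradient steps on $g$ and never sees $f$, while the leader follows the implicit gradient with a pseudoinverse in place of the inverse Hessian. Li et al. [10] analyze such a method on manifolds under a *compatibility* assumption, namely that $f(x,\cdot)$ is constant on $\mathcal M^\star(x)$. Compatibility fails as soon as two interpolants of the training data have different validation losses. Their Remark 19 notes that this can occur in their own regression problems, and that their certificate then loses its link to a hyper-objective.

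What can such an algorithm achieve without compatibility? Zeros of the hypergradient [1, 18] can be far from solving (1). On the other hand, Vicol et al. [17] observed that a warm-started follower can absorb much information about $f$ through very few hyperparameters.

**Our contributions.** **(i)** We place hypergradient stationarity at depth one of a strict hierarchy of optimality conditions, which collapses under compatibility. **(ii)** We prove that one noisy single-loop method reaches every depth at a polynomial rate, without computing any bracket. Beyond smoothness, PL and a compact sublevel set, we need no compatibility, genericity or rank condition. **(iii)** We prove a matching lower bound on the horizon of this method at every depth $\ell\ge2$. **(iv)** We show that it avoids strict saddles. For analytic lower levels it approaches points that are second-order stationary on their entire reachable set. When the brackets span, these are the second-order stationary points of (1).

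## 2 Preliminary

**Notation.** The manifolds are complete, of dimensions $d_x,d_y$, and $f,g$ are $C^\infty$. As in [10], $\mathcal G$ denotes Riemannian gradients and $\Gamma$ parallel transport. We write $H=\mathrm{Hess}_y\,g$ and $B=\mathcal G^2_{yx}g$, so that $B^*=\mathcal G^2_{xy}g$. Let $G(x)=\inf g(x,\cdot)$, and let $\mathcal S=\{(x,y):y\in\mathcal M^\star(x)\}$ be the solution graph. Positive constants $c,C$ may change from line to line. They depend on the instance, but never on the parameters $h,\delta,\eta,m,n$ of Section 3.

**Assumption 1 (Lower-level PL condition).** *There is $\mu>0$ such that $\mathcal S$ has a neighborhood on which*

$$\tfrac12\|\mathcal G_yg(x,y)\|^2\ge\mu\big(g(x,y)-G(x)\big).\tag{2}$$

**Lemma 2 (Solution graph).** *Under Assumption 1, each component of $\mathcal S$ is a smooth embedded submanifold, and its projection to $\mathcal M_x$ is a submersion. On $\mathcal S$ we have $\ker H=T_y\mathcal M^\star(x)$, and the nonzero eigenvalues of $H$ are at least $\mu$.*

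For fixed $x$ this is due to [15]. The parametric statement is assumed in [10] as (P1), and a related chart appears in [11]. From now on $\mathcal S$ is the component containing the initial point $z_0=(x_0,y_0)$.

**Assumption 3 (Compact sublevel set).** *For some $\bar f>f(z_0)$, the set $K=\{z\in\mathcal S:f(z)\le\bar f\}$ is compact.*

Let $L_g\ge\mu$ bound $\|H\|$ on $K$.

**Horizontal lifts.** By Lemma 2, $T_z\mathcal S=\{(u,v):Hv+Bu=0\}$. The *horizontal lift* of $u\in T_x\mathcal M_x$ is

$$u^{\mathsf H}=(u,Nu),\qquad N=-H^\dagger B.$$

It is the first-order motion of the pair when the leader moves by $u$ and a gradient-descent follower responds (see [1] and (16) below). The pseudoinverse hypergradient

$$w=\mathcal G_xf-B^*H^\dagger\mathcal G_yf\tag{3}$$

satisfies $\langle w,u\rangle=df(u^{\mathsf H})$. It therefore measures the slope of $f$ in horizontal directions only. Closed loops of the leader can also displace the follower along $\mathcal M^\star(x)$, in the directions of Lie brackets.

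**The hierarchy.** Fix finitely many vector fields $E_i$ on $\mathcal M_x$ with $\sum_iE_i\otimes E_i=\mathrm{id}$. Any finite spanning family can be normalized in this way. Put $X_i=E_i^{\mathsf H}$, and for $I=(i_1,\dots,i_j)$ put $X_I=[X_{i_1},[X_{i_2},\dots,X_{i_j}]\dots]$. Let $\mathcal D_\ell$ consist of the combinations, with smooth coefficients, of the $X_I$ with $|I|\le\ell$.

**Definition 4 (Stationarity of depth $\ell$).** *The depth-$\ell$ residual and the set of depth-$\ell$ second-order points are*

$$R_\ell=\sum_{|I|\le\ell}(X_If)^2,\qquad \mathcal P_\ell=\{z\in\mathcal S:\ Yf(z)=0,\ Y^2f(z)\ge0\ \text{ for all }Y\in\mathcal D_\ell\}.\tag{4}$$

Thus $R_1=\|w\|^2$. The module $\mathcal D_\ell$ does not depend on the $E_i$, and changing them alters $R_\ell$ on $K$ by bounded factors. The sets $\mathcal P_\ell$ are closed and decreasing. We write $\mathcal P_\infty$ for their intersection. The *reachable set* $\mathcal O(z)$ is the orbit of $z$ under the flows of horizontal fields.

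**Proposition 5 (Meaning of the hierarchy).** *Under Assumptions 1 and 3:*

1. *If $z$ is a local minimizer of $f$ on $\mathcal S$ or on $\mathcal O(z)$, then $z\in\mathcal P_\infty$.*
2. *If $f(x,y)=F(x)$ on $\mathcal S$ (compatibility), then on $K$ every $R_\ell$ is comparable to $\|\mathcal GF\|^2$.*
3. *If $g$ and the Riemannian manifolds are analytic, then $K\cap\mathcal P_\infty=K\cap\mathcal P_r$ for some $r$. This set consists of the $z\in K$ that are second-order stationary for $f$ on $\mathcal O(z)$.*
4. *If $\mathcal D_r$ spans $T\mathcal S$ on $K$, then $R_r$ is comparable there to the squared KKT residual of (1),*
$$\|\mathcal G(f|_{\mathcal S})\|^2=\min_v\big\{\|\mathcal G_xf-B^*v\|^2+\|\mathcal G_yf-Hv\|^2\big\},$$
*and $K\cap\mathcal P_r$ is the set of second-order stationary points of $f|_{\mathcal S}$ in $K$.*

## 3 Methods and Convergence Guarantees

**Mean-curvature correction.** Let $\nu$ be the density on $\mathcal S$ given by the volume of $\mathcal M_x$ times the induced volume of $\mathcal M^\star(x)$. Let $\omega$ be the mean-curvature vector of $\mathcal M^\star(x)$, the trace of its second fundamental form. The flow of a lift $E^{\mathsf H}$ moves $\mathcal M^\star(x)$ with normal velocity $NE$. The first-variation formula therefore gives

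$$\mathrm{div}_\nu E^{\mathsf H}=\mathrm{div}\,E+\langle\alpha,E\rangle,\qquad\alpha:=B^*H^\dagger\omega.\tag{5}$$

Differentiating $H\dot y=0$ along geodesics of $\mathcal M^\star(x)$ shows that $\omega=-H^\dagger\sum_a(\nabla_{e_a}H)e_a$, where $(e_a)$ is an orthonormal basis of $\ker H$.

Off $\mathcal S$ we use the kernel-preserving clip of [10], without its ceiling. Fix $0<\mu_c<\mu$. Let $\widehat H^\dagger$ invert the eigenvalues of $H$ of magnitude at least $\mu_c$ and annihilate the other eigenspaces. With $(e_a)$ an orthonormal basis of the annihilated subspace, define

$$\widehat\omega=-\widehat H^\dagger\sum_a(\nabla_{e_a}H)e_a,\qquad\widehat w=\mathcal G_xf-B^*\widehat H^\dagger\big(\mathcal G_yf+h\,\widehat\omega\big).\tag{6}$$

By Lemma 2, the spectrum of $H$ avoids $\pm\mu_c$ near $K$. Hence $\widehat w$ is smooth there, and it equals $w-h\alpha$ on $\mathcal S$. For linear least squares $\widehat\omega=0$, and (6) is the estimator of [10].

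---

**Algorithm 1** Noisy Riemannian hypergradient descent

**Require:** $z_0\in\mathcal S$; a fixed stepsize $0<\lambda\le1/L_g$; noise levels $h,\delta$; round length $\eta$; $m$ steps per round; $n$ rounds. Set $\gamma=\eta/m$.

1. **For** $i=0,\dots,n-1$, record $z_i=(x,y)$ and perform lines 2–6.
2. **(Noise)** Draw $\xi\in T_x\mathcal M_x$ and $\zeta\in T_y\mathcal M_y$ independently and uniformly from the spheres of radii $\sqrt{2d_xh/\eta}$ and $\delta\sqrt{2d_y\eta}$. Set $y\leftarrow\mathrm{Exp}_y\zeta$.
3. **Repeat** lines 4–6 $m$ times.
4. **(Lower-level step)** $y^+\leftarrow\mathrm{Exp}_y\big(-\lambda\mathcal G_yg(x,y)\big)$.
5. **(Upper-level step)** $x^+\leftarrow\mathrm{Exp}_x\big(\gamma(\xi-\widehat w(x,y))\big)$.
6. **(Transport)** $\xi\leftarrow\Gamma_{x\to x^+}\xi$ and $(x,y)\leftarrow(x^+,y^+)$.
7. **Return** $z_\iota$, with $\iota$ independent and uniform on $\{0,\dots,n-1\}$.

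---

The number of iterations is $T=mn$, and the *horizon* is $\tau=\gamma T=\eta n$. Line 5 may evaluate $\widehat w$ with any error of norm at most $\delta^2$ that does not depend on future draws. In particular, finite differences may replace the derivatives.

**Intuition of Algorithm 1.** Near a zero of $w$, the noise makes the leader trace loops of size $\sqrt h$. These loops displace the follower along brackets, and the hypergradient favors the loops that lower $f$. Holding $\xi$ for $m$ steps lets the follower keep up. The term $h\widehat\omega$ cancels the bias caused by expansion or contraction of the solution sets. The follower's own noise $\zeta$ is tiny and carries no information about $f$. Its role is to regularize directions that no bracket reaches.

### 3.1 Theoretical guarantees

We use parameters satisfying

$$e^{-1/\sqrt h}\le\delta\le h^2,\qquad\eta\le\delta^6,\qquad m\ge\delta^{-2}.\tag{7}$$

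For $z=(x,y)$ near $K$, write $\bar z=(x,\bar y)$, where $\bar y$ is the point of $\mathcal M^\star(x)$ nearest to $y$.

**Theorem 6 (Every depth is reached).** *Under Assumptions 1 and 3, there is $h_0>0$ such that the following holds whenever $h\le h_0$ and (7) is satisfied. There is an event $\mathcal A$, with $\mathbb P(\mathcal A)\ge1-C(1+\tau)\delta$, on which $\bar z_i\in K$ and $d(z_i,\bar z_i)\le\delta\sqrt\eta$ for all $i$. For every $\ell\ge1$,*

$$\mathbb E\big[\mathbf 1_{\mathcal A}R_\ell(\bar z_\iota)\big]\le C_\ell\Big(h+\frac{h^{1-\ell}}{\tau}+\frac{\delta}{h^{\ell}}\Big).\tag{8}$$

*Moreover, for every compact set $\mathcal K\subset K\setminus\mathcal P_\ell$,*

$$\mathbb P\big(\mathcal A,\ \bar z_\iota\in\mathcal K\big)\le C_{\ell,\mathcal K}\Big(h+\frac{h^{-\ell}}{\tau}+\frac{\delta}{h^{\ell+1}}\Big).\tag{9}$$

**Corollary 7 (Complexity consequence).** *For small $\varepsilon$, take*

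$$h=\varepsilon,\qquad\delta=\varepsilon^{\ell+1},\qquad\eta=\delta^6,\qquad m=\lceil\delta^{-2}\rceil,\qquad n=\lceil\varepsilon^{-\ell}/\eta\rceil.$$

*Then $\mathbb P(\mathcal A^c)$ and the bound (8) are $O(\varepsilon)$, with $\tau=O(\varepsilon^{-\ell})$ and $T=O(\varepsilon^{-9\ell-8})$. With $\ell+1$ in place of $\ell$ in this schedule, the bound (9) is also $O(\varepsilon)$.*

The exponents do not depend on $d_x$, $d_y$ or $\dim\mathcal M^\star(x)$.

**Corollary 8 (What the method solves).** *Let Assumptions 1 and 3 hold.*

1. *Let $h\to0$ with $\tau\asymp h^{-\log(1/h)}$, $\delta=\tau^{-2}$ and (7). Then the distance from the output to $\mathcal P_\infty$ tends to zero in probability.*
2. *In cases 3 and 4 of Proposition 5, the same holds under the polynomial schedule of Corollary 7 with $\ell=r+1$.*
3. *In case 4, the schedule with $\ell=r$ gives $\mathbb E[\mathbf 1_{\mathcal A}\|\mathcal G(f|_{\mathcal S})(\bar z_\iota)\|^2]=O(\varepsilon)$.*

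The second-order conclusion matters here. The first-order conditions on $\mathcal S$ can also hold when $y$ is the *worst* response for the leader. In case 4, (9) excludes nondegenerate points of that kind.

**Complexity comparison.** Table 1 lists the closest results. The methods of [10, 18] are much faster than ours at depth one, where their guarantees stop. The methods of [3, 8, 11] address the optimistic problem by using $f$ to choose $y$.

*Table 1: Guarantees with non-unique lower-level solutions.*

| Work | $f$ used to choose $y$ | Main additional hypothesis | Guarantee |
|---|---|---|---|
| [1] | no | parametric Morse–Bott | limits have $R_1=0$ |
| [18] | no | gap in the Hessian spectrum | depth one, $\widetilde O(\varepsilon^{-1})$ iterations |
| [10] | no | compatibility, spectral margin | depth one, $O(\varepsilon^{-1})$ iterations |
| [3, 8] | yes | PL or error bound for the penalty | optimistic stationarity |
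| [11] | yes | unique nondegenerate selection | optimistic stationarity |
| Algorithm 1 | no | compact sublevel set | every depth $\ell$, horizon $O(\varepsilon^{-\ell})$ |

**Relation to [10] and proof techniques.** A descent inequality for $f$, as in [10], controls only $R_1$. We instead prove that $R_\ell$ is controlled by a horizontal Fisher information, with a loss of one power of $h$ per bracket (Lemma 11). A resolvent equation converts this inequality into a Lyapunov function (Lemma 13). Polynomial bounds on its derivatives allow us to apply it to the discrete iterates (Lemmas 12 and 14).

### 3.2 A matching lower bound

For $\ell\ge2$, let $\mathcal M_x=\mathbb R^2$. Let $\mathcal M_y=\mathbb R^3$ carry the complete metric $dy_1^2+dy_2^2+(dy_3-y_1^{\ell-1}dy_2)^2$. Take $z_0=0$ and

$$g=\tfrac12(y_1-x_1)^2+\tfrac12(y_2-x_2)^2,\qquad f=\tfrac12\|x\|^2+\tfrac12(y_3-1)^2.\tag{10}$$

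**Theorem 9 (Sharpness).** *Instance (10) satisfies Assumptions 1 and 3, and $R_{\ell-1}(z_0)=0<R_\ell(z_0)$. There is $c>0$ such that, whenever $h\le c$, $(1+\tau)\delta\le c$ and (7) holds, Algorithm 1 satisfies*

$$\mathbb E\big[\mathbf 1_{\mathcal A}R_\ell(\bar z_\iota)\big]\ge c\Big(h+\min\Big\{1,\frac{h^{1-\ell}}\tau\Big\}\Big).$$

*In this range of parameters, a small residual $\varepsilon$ therefore requires $\tau=\Omega(\varepsilon^{-\ell})$.*

## 4 Example: Distillation into One Sample

Let $\mathcal N$ be a compact connected analytic manifold of inputs, and let $\Phi(s,y)$ be an analytic model with weights $y\in\mathbb R^d$. The leader controls one synthetic sample $x=(s,u)\in\mathcal N\times\mathbb R$. The follower trains on that sample alone, so $g=\frac12(\Phi(s,y)-u)^2$. The validation loss $f(y)$ is smooth and coercive.

**Proposition 10.** *Suppose that $\|\nabla_y\Phi\|\ge1$, as holds for a model with an output bias. Suppose also that for each $y$ the functions $s\mapsto\partial_{y_j}\Phi(s,y)$ are linearly independent. Then Assumptions 1 and 3 hold, and $\mathcal D_r$ spans $T\mathcal S$ on $K$ for some $r$.*

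*Proof.* Inequality (2) holds with $\mu=1$. The graph $\mathcal S=\{u=\Phi(s,y)\}$ has coordinates $(s,y)$, so $K$ is compact. In these coordinates the horizontal vectors are spanned by the $\partial_s$ directions and $\nabla_y\Phi\cdot\partial_y$. Their brackets contain all $s$-derivatives of $\nabla_y\Phi$. If $e\in\mathbb R^d$ is orthogonal to all of these at one point, then $\langle e,\nabla_y\Phi(\cdot,y)\rangle\equiv0$ by analyticity, so $e=0$. Compactness gives a uniform $r$. □

Noiseless hypergradient descent stops at any point of $\mathcal S$ satisfying the single equation $\langle\nabla_y\Phi(s,y),\nabla f(y)\rangle=0$. By Corollary 8, Algorithm 1 instead drives all $d$ weights toward second-order stationary points of the validation loss. This is an extreme and provable form of the information transfer observed in [17].

## 5 Conclusion

Without compatibility, a vanishing pseudoinverse hypergradient is the first of a hierarchy of optimality conditions. Noise and one curvature term suffice to reach all of them under Assumptions 1 and 3. For this method, each additional bracket costs one factor of $1/\varepsilon$ in the worst-case horizon.

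**Limitations.** The constants depend on the instance, including its dimensions, and are not explicit. The stepsize conditions (7) are conservative. Theorem 9 concerns Algorithm 1 at a constant noise level and is not an oracle lower bound. The guarantees are local. The reachable set in Proposition 5 is that of the limit point, which need not equal $\mathcal O(z_0)$. For curved solution sets the correction uses third derivatives of $g$. We do not treat nonsmooth regularizers or mini-batch noise.

## A Related Work

**Bilevel optimization with non-unique solutions.** Arbel and Mairal [1] identified $-H^\dagger B$ as the derivative of the gradient-flow selection. Their equilibria, and the stationary points of [18], are the points with $R_1=0$. Penalty methods [3, 8] add a multiple of $f$ to the follower's loss. The method of [11] samples several responses and keeps the best, at a cost whose exponent grows with $\dim\mathcal M^\star(x)$.

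**Horizontal gradients and noise.** Critical sets of horizontal gradients are studied in [4]. Producing motion along brackets by oscillation is a standard idea in control [5]. Noise-induced drift along a manifold of equilibria is analyzed for single-level SGD in [9]. The link between preserved volumes and reversibility of nonholonomic diffusions appears in [7], and a mean-curvature drift caused by projected noise appears in [13].

**Techniques.** Fisher information serves as a stationarity measure for nondegenerate Langevin dynamics in [2]. Lemma 11 is a commutator argument in the tradition described in [6], localized at the scale $\sqrt h$ to obtain the sharp exponent. Lemma 12 uses Bernstein's classical method. Passing to discrete time averages through an auxiliary equation follows [12].

## B Proofs

### B.1 Proofs of Lemma 2 and Proposition 5

*Proof of Lemma 2.* At a point of $\mathcal S$, choose coordinates $y=(a,b)$ in which the $a$-directions span $\ker H$ and $\partial_b^2g\succ0$. The implicit function theorem solves $\partial_bg=0$ by a smooth $b(x,a)$. Put

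$$\varrho(x,a)=g(x,a,b(x,a))-G(x)\ge0.$$

The derivatives $\partial_a\varrho$ and $\partial_a^2\varrho$ are jointly smooth and vanish at the base point. By (2), $\|\partial_a\varrho\|^2\ge2\mu'\varrho$ nearby, for some $\mu'>0$.

Shrink the neighborhood so that $\|\partial_a^2\varrho\|\le\mu'/2$. For $(x,a)$ close enough to the base point, the step $a\mapsto a-(2/\mu')\partial_a\varrho$ stays in this neighborhood. The descent inequality gives

$$0\le\varrho-\|\partial_a\varrho\|^2/\mu'\le-\varrho.$$

So $\varrho=0$, and $\mathcal S$ is locally the graph of $b$. This proves the manifold and submersion claims.

The space $T_y\mathcal M^\star(x)$ lies in $\ker H$ and has the same dimension, so they coincide. Expanding (2) to second order along an eigenvector with eigenvalue $\lambda'>0$ gives $\lambda'^2\ge\mu\lambda'$. □

*Proof of Proposition 5.* We use two classical facts. Each orbit of a family of smooth vector fields is an immersed submanifold to which the fields are tangent [16]. For analytic fields, its tangent space is spanned by their iterated brackets [14, 16].

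(1) Every $Y\in\mathcal D_\ell$ is tangent to $\mathcal O(z)$, so $f$ has a local minimum along the integral curve of $Y$ through $z$.

(2) The field $X_I$ projects to the corresponding bracket $E_I$. Hence $X_If=E_IF$ and $R_1=\|\mathcal GF\|^2$.

(3) The manifold $\mathcal S$ and the map $N$ are analytic. Using a local analytic frame, the brackets generate an increasing chain of submodules of a finitely generated module over the Noetherian ring of analytic germs. Thus $\mathcal D_{r+1}=\mathcal D_r$ near each point, for some $r$. Taking brackets gives $\mathcal D_\ell=\mathcal D_r$ on the same neighborhood for all $\ell\ge r$. By compactness, one $r$ serves for all of $K$. Then $\mathcal D_r$ spans $T_z\mathcal O(z)$, and at a critical point of $f|_{\mathcal O(z)}$ the number $Y^2f$ is its Hessian evaluated on $Y$.

(4) The brackets span $T\mathcal S$ uniformly on $K$, and the normal space of $\mathcal S$ is $\{(B^*v,Hv)\}$. The second-order claim follows as in (3). □

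### B.2 Supporting lemmas

**Setup.** Choose $f(z_0)<f_1<\dots<f_6<\bar f$, with $f_6$ a regular value of $f|_{\mathcal S}$. Then $K'=\{f\le f_6\}$ is a compact manifold with possibly empty boundary. Its double $\widehat{\mathcal S}$ is a closed manifold containing $K'$.

Let $P$ be the orthogonal projector onto $\ker H$. Choose finitely many fields $Z_a$ on $K'$, tangent to the sets $\mathcal M^\star(x)$, with $\sum_aZ_a\otimes Z_a=P$. Extend $\nu$, $X_i$, $Z_a$ and $f$ smoothly to $\widehat{\mathcal S}$, with $f\ge f_6$ off $K'$. Add further fields $Z_a$, supported off $K'$, so that the $X_i$ and $Z_a$ together span every tangent space. Define

$$L\varphi=\sum_i\Big(hX_i^2\varphi+(h\,\mathrm{div}_\nu X_i-X_if)X_i\varphi\Big)+\delta^2\sum_aZ_a^2\varphi.\tag{11}$$

Let $\pi=e^{-f/h}\nu$, and for a vector field $Y$ put

$$D_Y\psi=Y\psi+(\mathrm{div}_\nu Y-Yf/h)\,\psi.$$

Then $(D_Y\psi)\pi$ is the Lie derivative of the density $\psi\pi$. Consequently

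$$[D_Y,D_{Y'}]=D_{[Y,Y']},\qquad D_{aY}\psi=D_Y(a\psi),\qquad\int\varphi\,D_Y\psi\,d\pi=-\int\psi\,Y\varphi\,d\pi.$$

With $b_a=D_{Z_a}1$, which satisfies $|b_a|\le C/h$, we obtain

$$-\int\psi L\varphi\,d\pi=\int\Big(h\sum_iX_i\varphi\,X_i\psi+\delta^2\sum_aZ_a\varphi\,(Z_a\psi+b_a\psi)\Big)d\pi.\tag{12}$$

For a smooth function $U$, let $\mathsf E$ denote expectation under the probability measure proportional to $e^U\pi$. Let $\|\cdot\|_2$ be its $L^2$ norm, and put $\mathcal I=\mathsf E\sum_i(X_iU)^2$. We say that a fixed smooth $q:\widehat{\mathcal S}\to[0,1]$ has *index $j$* if, for some $C_0$,

$$\mathsf Eq\le C_0\big(h+h^{3-j}\mathcal I\big)\qquad\text{for all smooth }U\text{ and all }h\in(0,1].\tag{13}$$

**Lemma 11 (Bracket inequality).** *(i) A positive multiple of $R_\ell$ has index $\ell$. (ii) For each compact $\mathcal K\subset K\setminus\mathcal P_\ell$, some function of index $\ell+1$ is positive on $\mathcal K\cap\{f\le f_5\}$.*

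*Proof.* Write $D_i=D_{X_i}$. Integration by parts gives $\mathsf ED_i\psi=-\mathsf E[\psi X_iU]$, so

$$|\mathsf ED_i\psi|\le\|\psi\|_2\sqrt{\mathcal I}.$$

Fix a smooth $\chi_0:\mathbb R\to[0,1]$ equal to one on $[0,1]$ and to zero on $[2,\infty)$. For $\Lambda\ge1$ put $\chi=\chi_0(R_1/(\Lambda^2h))$. For a fixed field $Y$ we have $|YR_1|\le C\sqrt{R_1}$, and hence $|Y\chi|\le C/(\Lambda\sqrt h)$. Constants depending on $\Lambda$ are written $C_\Lambda$.

**Step 1: integration by parts along a bracket.** Fix $Y\in\mathcal D_\ell$ and a smooth function $a$. Let $\Theta$ be either $1$ or $-\tanh(Yf/\sqrt h)$. We claim that

$$|\mathsf ED_Y(a\Theta\chi)|\le C_\Lambda h^{(1-\ell)/2}\sqrt{\mathcal I}\,\big(\|a\|_2+\sqrt h\big).\tag{14}$$

Write $Y=\sum c_IX_I$ and expand the commutators. Then $D_Y(a\Theta\chi)$ is a finite sum of terms $\pm D_{i_1}\cdots D_{i_j}(c_Ia\Theta\chi)$ with $j\le\ell$.

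On the support of $\chi$, the functions $\chi$, $\Theta$ and $X_if/\sqrt h$ have $k$-th derivatives bounded by $C_\Lambda h^{-k/2}$ for $0\le k\le\ell$. Since

$$D_i=X_i+\mathrm{div}_\nu X_i-h^{-1/2}\,(X_if/\sqrt h),$$

each application of $D_i$ costs at most a factor $C_\Lambda h^{-1/2}$. A derivative that falls on $a$ costs only a constant. Therefore

$$|D_{i_2}\cdots D_{i_j}(c_Ia\Theta\chi)|\le C_\Lambda h^{(1-j)/2}\big(|a|+\sqrt h\big).$$

Applying the bound on $\mathsf ED_{i_1}$ proves (14).

**Step 2: the region removed by the cutoff.** We have

$$D_i(a^2X_if)=a^2\big(X_i^2f+X_if\,\mathrm{div}_\nu X_i\big)+2a\,X_ia\,X_if-a^2(X_if)^2/h.$$

Sum over $i$ and take expectations. With $J^2=\mathsf E[a^2R_1]$, this gives $J^2/h\le C\|a\|_2^2+CJ(1+\sqrt{\mathcal I})$, so

$$J^2\le C\big(h\|a\|_2^2+h^2+h^2\mathcal I\big).$$

The choice $a=1$ proves (i) for $\ell=1$. Since $1-\chi\le R_1/(\Lambda^2h)$, we also obtain

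$$\mathsf E[a^2(1-\chi)]\le C\Lambda^{-2}\big(\|a\|_2^2+h+h\mathcal I\big).\tag{15}$$

**Step 3: proof of (i) for $\ell\ge2$.** Let $Y=X_I$ with $|I|\le\ell$, and let $a=Yf$. Then

$$hD_Y(a\chi)=-a^2\chi+h\chi\,(Ya+a\,\mathrm{div}_\nu Y)+h\,a\,Y\chi.$$

By (14),

$$\mathsf E[a^2\chi]\le C_\Lambda\big(\sqrt h+h^{(3-\ell)/2}\sqrt{\mathcal I}\big)\big(\|a\|_2+\sqrt h\big).$$

Add (15), and fix $\Lambda$ so that its coefficient $C\Lambda^{-2}$ is at most $1/2$. Young's inequality and $h\le h^{3-\ell}$ give $\|a\|_2^2\le C(h+h^{3-\ell}\mathcal I)$. Now sum over $I$.

**Step 4: proof of (ii).** By compactness, it suffices to find, for each $z\in\mathcal K\cap\{f\le f_5\}$, a function of index $\ell+1$ that is positive at $z$. If $R_\ell(z)>0$, use (i). Otherwise there are $Y\in\mathcal D_\ell$ and a bump function $0\le a\le1$ with $a(z)=1$ and $Y^2f\le-1$ on the support of $a$.

Put $t=Yf/\sqrt h$ and $\Theta=-\tanh t$. Then

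$$\sqrt h\,D_Y(a^2\Theta\chi)=a^2\chi\big(-Y^2f\,\mathrm{sech}^2t+t\tanh t\big)+\sqrt h\,\Theta\chi\big(2a\,Ya+a^2\mathrm{div}_\nu Y\big)+\sqrt h\,a^2\Theta\,Y\chi.$$

On the support of $a$, the first parenthesis is at least $\mathrm{sech}^2t+\tanh^2t=1$. Applying (14) with $a^2$ in place of $a$ gives

$$\mathsf E[a^2\chi]\le C\Lambda^{-1}\|a\|_2^2+C_\Lambda\big(\sqrt h+h^{(2-\ell)/2}\sqrt{\mathcal I}\big)\big(\|a\|_2+\sqrt h\big).$$

Add (15) and fix $\Lambda$ large. We get $\|a\|_2^2\le C(h+h^{2-\ell}\mathcal I)$, so $a^2$ has index $\ell+1$. □

**Lemma 12 (Derivative bounds).** *Let $0<\delta^2\le h\le1$. Let $k>0$ and $0\le p\le k$ be smooth, with each $C^j$ norm bounded independently of $h,\delta$. Then $(k-L)V=p$ has a unique smooth solution. It satisfies $0\le V\le1$ and $\|V\|_{C^j}\le C_j\delta^{-j}$.*

*Proof.* The operator $L$ is elliptic on a closed manifold. The maximum principle and the Fredholm alternative give existence, uniqueness and $0\le V\le1$.

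Write $L=\sum_{s\ge1}Y_s^2+Y_0$, where the $Y_s$ with $s\ge1$ are the fields $\sqrt hX_i$ and $\delta Z_a$. All these fields, including $Y_0$, have uniformly bounded derivatives. Let $Q_j=\sum_A(AV)^2$, where $A$ runs over all products of at most $j$ of the fields $X_i,Z_a$, including the empty product.

The commutator $[Y_s,A]$ has order at most $j$. It is therefore a combination of such products with uniformly smooth coefficients. From

$$[Y_s^2,A]=2Y_s[Y_s,A]+[[Y_s,A],Y_s],\qquad LV=kV-p,$$

we obtain

$$|L(AV)|\le C\Big(\sum_{s\ge1,\,A'}|Y_sA'V|+\sqrt{Q_j}+1\Big).$$

By Young's inequality and $h\ge\delta^2$,

$$LQ_j=2\sum_{s\ge1,\,A}(Y_sAV)^2+2\sum_AAV\cdot L(AV)\ \ge\ \delta^2Q_{j+1}-C_j'(Q_j+1).$$

Let $M=(C'_{j+1}+1)\delta^{-2}$. At a maximum point of $Q_{j+1}+MQ_j$,

$$0\ge L(Q_{j+1}+MQ_j)\ge Q_{j+1}-C'_{j+1}-MC'_j(Q_j+1).$$

Hence $\max Q_{j+1}\le C\delta^{-2}(\max Q_j+1)$. Induction from $Q_0\le1$ finishes the proof. □

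**Lemma 13 (Lyapunov function).** *Let $q$ have index $j\ge1$. Assume $h\le1$, (7) and $\delta\le h^j$. Then the solution of $(h^j-L)V=h^jq$ satisfies $0\le V\le Ch$ everywhere.*

*Proof.* Take $U=V/(C_0h^2)$, with $C_0$ from (13). Apply (12) with $\varphi=V$ and $\psi=e^U$, and normalize:

$$h^j\,\mathsf E(q-V)=C_0h^3\mathcal I+C_0h^2\delta^2\,\mathsf E\sum_aZ_aU\,(Z_aU+b_a)\ \ge\ C_0h^3\mathcal I-C\delta^2.$$

The last step uses $u(u+b)\ge-b^2/4$. When (13) is inserted, the terms in $\mathcal I$ cancel and leave

$$\mathsf EV\le C_0h+C\delta^2h^{-j}\le Ch.$$

It remains to make this bound pointwise. Put $\Psi=U-f/h$ and $\mathcal Z=\int e^\Psi d\nu$. Jensen's inequality gives $\mathsf E\Psi\ge\log\mathcal Z-\log\nu(\widehat{\mathcal S})$.

By Lemma 12, $\Psi$ is $C\delta^{-2}$-Lipschitz. Integrating over a ball of radius $c\delta^2$ about any point $z$ gives $\log\mathcal Z\ge\Psi(z)-C-C\log(1/\delta)$. Therefore

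$$V(z)\le\mathsf EV+C_0h^2\Big(\frac{\max f-\min f}{h}+C+C\log\frac1\delta\Big)\le Ch,$$

because $\log(1/\delta)\le h^{-1/2}$. □

**Lemma 14 (One round).** *Assume (7), with $h$ small. Suppose that a round starts at $z$ with $f(\bar z)<f_4$ and $d(z,\bar z)\le\delta\sqrt\eta$, and that it ends at $z'$. During the round the projected iterates stay in $\{f\le f_5\}$, at distance $O(\delta\sqrt\eta)$ from the iterates, and $d(z',\bar z')\le\delta\sqrt\eta$. If $\|\varphi\|_{C^j}\le C_j\delta^{-j}$ for $j\le4$, then, conditionally on the past,*

$$\big|\mathbb E\varphi(\bar z')-\varphi(\bar z)-\eta L\varphi(\bar z)\big|\le C\eta\delta.$$

*Proof.* Put $b=\delta\sqrt\eta$ and $s=\gamma\|\xi\|$. By (7),

$$\|\xi\|\ge1,\qquad\gamma\le s\le C\delta b,\qquad ms\le C\sqrt\eta,\qquad ms^2\le Cb^2.$$

We work in a fixed finite atlas.

**Step 1: one iteration.** By Lemma 2 and the tubular neighborhood theorem, the map $(x,y)\mapsto\bar y$ is smooth near $K$. On $\mathcal S$ it fixes $y$, and its $y$-derivative is $P$. Its differential there is thus $(u,v)\mapsto Nu+Pv$.

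Write $y=\mathrm{Exp}_{\bar y}v$ with $v\perp\ker H$, and let $u$ be the leader's step. The follower's step replaces $v$ by $(\mathrm{id}-\lambda H)v+O(\|v\|^2)$. Since $P(\mathrm{id}-\lambda H)v=0$, Taylor's theorem gives

$$\bar z^+=\bar z+u^{\mathsf H}+O(\|u\|^2+\|v\|^2),\qquad\|v^+\|\le(1-\lambda\mu)\|v\|+C\|u\|+C\|v\|^2.\tag{16}$$

Here $\|u\|\le Cs$, and $\|v\|\le Cb$ after line 2. By induction on the step number $t$ within the round,

$$\|v_t\|\le Cb\,(1-\lambda\mu/2)^t+Cs,\qquad\sum_t\|v_t\|^2\le Cb^2,$$

and the projected point moves by $O(\sqrt\eta)$ in total. For small $h$ it therefore stays in $\{f\le f_5\}$. Also $\|v_m\|\le b$, since $m\ge\delta^{-2}$ and $s\le C\delta b$.

**Step 2: comparison with a horizontal curve.** Line 2 moves the projected point to $\bar z+P\zeta+O(b^2)$, where $\zeta$ is transported to $\bar y$. Starting from that point, let $z(t)$ solve

$$\dot z=(\xi+\beta(z))^{\mathsf H},\qquad\beta=-w+h\alpha,$$

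with $\xi$ parallel along $x(t)$.

After time is rescaled by $\|\xi\|$, this is an equation for $(z,\xi/\|\xi\|)$ with a uniformly Lipschitz right-hand side, run for time $ms\le C$. By (16), the projected iterates follow its Euler scheme with step $s$ and local errors

$$O\big(s^2+\|v_t\|^2+\gamma\|v_t\|+\gamma\delta^2\big).$$

These errors sum to $O(b^2)$. The discrete Grönwall inequality gives $\bar z'=z(\eta)+O(b^2)$.

**Step 3: moments of the increment.** For a fixed smooth $\psi$, the expression

$$\mathcal Q_\psi(E,E')=E^{\mathsf H}E'^{\mathsf H}\psi-(\nabla_EE')^{\mathsf H}\psi$$

is tensorial. Since $\|\xi\|\le C\eta^{-1/2}$,

$$\psi(z(\eta))-\psi(z(0))=\eta(\xi+\beta)^{\mathsf H}\psi+\tfrac12\eta^2\mathcal Q_\psi(\xi,\xi)+O(\eta^{3/2}).$$

Given $\zeta$, the vector $\xi$ is centered with covariance $(2h/\eta)\sum_iE_i\otimes E_i$. Taking the divergence of $\sum_iE_i\otimes E_i=\mathrm{id}$ gives $\sum_i\nabla_{E_i}E_i=-\sum_i(\mathrm{div}\,E_i)E_i$. Together with (5), this shows that $\beta^{\mathsf H}\psi+h\sum_i\mathcal Q_\psi(E_i,E_i)$ is exactly the first sum in (11).

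Apply this to the coordinate functions. Let $\Delta=\bar z'-\bar z$, and let $\mathfrak b$ be the vector of first-order coefficients of $L$ at $\bar z$. Using $\sqrt\eta\le\delta^3$, we get

$$\mathbb E\Delta=\eta\,\mathfrak b+O(\delta^2\eta).$$

Moreover $\Delta=\Delta_1+O(\eta)$, where $\Delta_1=\eta\xi^{\mathsf H}+P\zeta$ is symmetric, has size $O(\sqrt\eta)$, and satisfies

$$\mathbb E\,\Delta_1^{\otimes2}=2\eta\Big(h\sum_iX_i\otimes X_i+\delta^2\sum_aZ_a\otimes Z_a\Big).$$

Hence $\mathbb E\Delta^{\otimes2}=\mathbb E\Delta_1^{\otimes2}+O(\eta^{3/2})$, while $\mathbb E\Delta^{\otimes3}$ and $\mathbb E\|\Delta\|^4$ are $O(\eta^2)$. A fourth-order Taylor expansion of $\varphi$ bounds the error in the lemma by

$$C\big(\delta^2\eta\cdot\delta^{-1}+\eta^{3/2}\delta^{-2}+\eta^2\delta^{-4}\big)\le C\eta\delta.\qquad\square$$

### B.3 Proof of Theorem 6 and its corollaries

Let $z_n$ be the final state. Define $\sigma=\min\{i\le n:f(\bar z_i)\ge f_4\}$, with $\min\emptyset=\infty$, and put $\mathcal A=\{\sigma>n\}$. By induction, Lemma 14 applies to every round $i<n\wedge\sigma$. This proves the claims about $\bar z_i$ and $d(z_i,\bar z_i)$ on $\mathcal A$.

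**Step 1: the probability of $\mathcal A$.** Choose smooth $p,p':\widehat{\mathcal S}\to[0,1]$ such that

- $p=0$ on $\{f\le f_2\}$ and $p=1$ on $\{f\ge f_3\}$;
- $p'=0$ on $\{f\le f_3\}$ and $p'=1$ on $\{f\ge f_4\}$.

Since $\delta\le h^2$, we have $\frac14\delta^2\sum_ab_a^2\le C_1\delta$ for a constant $C_1$. Let $k=p+(C_1+1)\delta$, and let $W$ solve $(k-L)W=p$. By Lemma 12, $0\le W\le1$, so $LW\le(C_1+1)\delta$.

The function $(k-L)p'$ is bounded and vanishes wherever $p\ne1$. It is therefore at most $Cp$. The maximum principle gives $p'\le CW$, so $W\ge c$ on $\{f\ge f_4\}$.

Next, (12) with $\varphi=\psi=W$ yields $\delta\int W^2d\pi\le\int p\,d\pi\le Ce^{-f_2/h}$. Thus

$$\int_{\{f\le f_1\}}W^2\,d\nu\le C\delta^{-1}e^{-(f_2-f_1)/h}.$$

Suppose that $W(z_0)\ge\delta$. Then $W\ge\delta/2$ on a ball of radius $c\delta^2$, by Lemma 12, and the left side is at least $c\,\delta^{2+2\dim\mathcal S}$. For small $h$ this contradicts $\delta\ge e^{-1/\sqrt h}$. Hence $W(z_0)<\delta$. Summing Lemma 14 over the rounds before $\sigma$ gives

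$$c\,\mathbb P(\sigma\le n)\le\mathbb EW(\bar z_{n\wedge\sigma})\le\delta+C\tau\delta.$$

**Step 2: telescoping.** Let $q$ have index $j$. We claim that

$$\mathbb E[\mathbf 1_{\mathcal A}\,q(\bar z_\iota)]\le C\big(h+h^{1-j}/\tau+\delta h^{-j}\big).\tag{17}$$

This is trivial if $\delta>h^j$. Otherwise take $V$ from Lemma 13, so that $LV=h^j(V-q)\le h^j(Ch-q)$. By Lemmas 12 and 14, on $\{i<\sigma\}$,

$$\mathbb E\big[V(\bar z_{i+1})-V(\bar z_i)\mid\text{past}\big]\le\eta h^j\big(Ch-q(\bar z_i)\big)+C\eta\delta.$$

Summing, and using $0\le V\le Ch$, gives

$$\eta h^j\,\mathbb E\sum_{i<n\wedge\sigma}q(\bar z_i)\le Ch+C\tau h^{j+1}+C\tau\delta.$$

Division by $\tau h^j=n\eta h^j$ proves (17). Lemma 11(i) now gives (8). Lemma 11(ii) gives (9), because its function is bounded below by a positive constant on the compact set $\mathcal K\cap\{f\le f_5\}$. □

*Proof of Corollaries 7 and 8.* Corollary 7 follows by substitution, with $T=\tau m/\eta=O(\varepsilon^{-\ell}\delta^{-8})$.

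For Corollary 8, fix $\epsilon'>0$, and let $\mathcal K$ be the set of points of $K$ at distance at least $\epsilon'$ from $\mathcal P_\infty$. The sets $\mathcal P_\ell$ are closed and decreasing, so the compact set $\mathcal K$ misses one of them. Under the schedule of part 1, both the bound (9) and $\mathbb P(\mathcal A^c)$ tend to zero for every fixed $\ell$. In part 2, $\mathcal K$ misses $\mathcal P_r$ for every $\epsilon'$, so Corollary 7 applies. Part 3 is (8) combined with Proposition 5(4). □

### B.4 Proof of Theorem 9

The fields $\partial_{y_1}$, $\partial_{y_2}+y_1^{\ell-1}\partial_{y_3}$ and $\partial_{y_3}$ are orthonormal. Hence $\|\mathcal G_yg\|^2=2g$, and (2) holds with $\mu=1$. The graph $\mathcal S$ has coordinates $(x_1,x_2,y_3)$, in which $f$ is coercive. With the coordinate frame on $\mathcal M_x$,

$$X_1=\partial_{x_1},\qquad X_2=\partial_{x_2}+x_1^{\ell-1}\partial_{y_3},\qquad w=\big(x_1,\ x_2+x_1^{\ell-1}(y_3-1)\big).$$

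The density $\nu$ is Lebesgue measure, so $\alpha=0$. On $K'$ we use the single vertical field $Z=\partial_{y_3}$.

The brackets of length $j$, for $2\le j\le\ell$, are constant multiples of $x_1^{\ell-j}\partial_{y_3}$, not all zero. Therefore $R_{\ell-1}(z_0)=0$ and

$$R_\ell\ge x_1^2+(y_3-1)^2.$$

Below, $x^{(i)}$ and $y_3^{(i)}$ denote the coordinates of $\bar z_i$.

**Step 1: the leader fluctuates at scale $\sqrt h$.** Before $\sigma$, each iteration satisfies

$$x_1^+=(1-\gamma)x_1+\gamma\xi_1+O(\gamma\delta^2),\qquad x_2^+=(1-\gamma)x_2+\gamma\xi_2+O\big(\gamma(|x_1|+\delta^2)\big).$$

Put $a=(1-\gamma)^m$, so that $1-a\in[\eta/2,\eta]$. Let $\xi^{(j)}$ be the noise of round $j$. For $i\le\sigma$,

$$x_1^{(i)}=M_i+O(\delta^2),\qquad M_i=(1-a)\sum_{j<i}a^{i-1-j}\xi_1^{(j)}.$$

The summands are independent, centered and bounded, so Hoeffding's inequality gives $\mathbb E|M_i|^k\le C_kh^{k/2}$. A direct computation gives $\mathbb EM_i^2\ge ch$ when $i\eta\ge1$.

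Within a round, $x_1$ changes by $O(\sqrt{h\eta})$. Applying Minkowski's inequality to the second recursion therefore yields

$$\mathbb E\big[\mathbf 1_{\{i\le\sigma\}}\|x^{(i)}\|^k\big]\le C_kh^{k/2}.\tag{18}$$

For $i\eta\ge1$, Cauchy–Schwarz gives

$$\mathbb E\big[\mathbf 1_{\mathcal A}(x_1^{(i)})^2\big]\ge ch-Ch\,\mathbb P(\mathcal A^c)^{1/2}-C\delta^4\ge c'h,\tag{19}$$

once $h$ and $(1+\tau)\delta$ are small enough.

**Step 2: the follower drifts at speed $O(h^{\ell-1})$.** Solving a triangular system gives a polynomial $p(x_1)=\sum_jc_jh^jx_1^{\ell-1-2j}$, with $c_j$ independent of $h$, such that

$$hp''-x_1p'-p=x_1^{\ell-1}.$$

For $\varphi=y_3+x_2p(x_1)$, formula (11) gives on $K'$

$$L\varphi=(1-y_3)\,x_1^{\ell-1}\big(x_1^{\ell-1}+p(x_1)\big),\qquad|L\varphi|\le C(x_1^2+h)^{\ell-1}.$$

Extend $\varphi$ to $\widehat{\mathcal S}$ with uniformly bounded derivatives. Since $\varphi(z_0)=0$, Lemma 14 and (18) give $\mathbb E\varphi(\bar z_{i\wedge\sigma})\le Ci\eta(h^{\ell-1}+\delta)$. Using (18) again, together with the bound on $\mathbb P(\mathcal A^c)$,

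$$\mathbb E\big[\mathbf 1_{\mathcal A}\,y_3^{(i)}\big]\le Ci\eta h^{\ell-1}+C(1+\tau)\delta+Ch^{\ell/2}.$$

If the constant $c$ is small enough, then $\mathbb P(\mathcal A)\ge3/4$, and the right side is at most $1/4$ whenever $i\eta\le ch^{1-\ell}$. For such $i$, the inequality $(y_3-1)^2\ge1-2y_3$ gives

$$\mathbb E[\mathbf 1_{\mathcal A}R_\ell(\bar z_i)]\ge\tfrac14.$$

**Step 3: averaging.** The indices of Step 2 make up a fraction at least $\min\{1,ch^{1-\ell}/\tau\}$ of all indices. This gives the second term of the theorem. If $\tau\ge2$, then (19) holds for at least a third of the indices, which gives the first term. If $\tau<2$, the second term is already bounded below by a constant.

Finally, a residual of at most $\varepsilon$, with $\varepsilon$ small, forces $h\le C\varepsilon$ and $\tau\ge ch^{1-\ell}/\varepsilon\ge c'\varepsilon^{-\ell}$. □
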